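# A derivation of structural equations and their causal ordering from two experimental axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon's causal ordering algorithm (COA) predicts the effects of manipulations from a set of structural equations. Existing proofs of its correctness take the equations as given. We derive them. Consider finitely many mechanisms, each with real inputs and one real output, that can be connected through Lipschitz feedback controllers with gains in a connected open set containing zero. Only the outcome distribution of each experiment is given. We prove that these distributions come from uniquely solvable simultaneous equations with independent errors if and only if two axioms hold. The first says that a randomized controller matters only through its conditional distribution. The second says that a disconnected mechanism is independent of the others and responds only to its own input. It follows that COA is correct for every admissible affine wiring of such mechanisms. For convex gain sets we also classify the systems that obey the first axiom alone. At small gain they are limits of piecewise linear relations with several solutions, and some admit no uniquely solvable equations, even with dependent errors.

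## 1. Introduction

This paper concerns the premise of Simon's causal ordering algorithm [24]: that each mechanism obeys an equation which remains valid however the rest of the system is manipulated. Dash and Druzdzel [7] proved that every matching of such equations to variables agrees with the output of COA. They proposed COA as a general tool for predicting manipulations, including those that exchange components or fix one variable while releasing another. Their theorem leaves open why, and when, a noisy system with feedback should obey equations at all. We give a necessary and sufficient condition for systems of scalar mechanisms under feedback of bounded gain. It is stated entirely in terms of the outcome distributions of experiments.

### 1.1. Preliminaries

Without feedback, the premise costs nothing. Any conditional distribution can be written as a function of its inputs and an error term, and both descriptions give the same Bayesian network. With feedback, the premise has empirical content. There are several rules for closing a loop around a conditional distribution, and they disagree.

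We therefore treat the system as a black box with inputs $x$ and outputs $y$. The experimenter imposes a relation $x=g(y)$ and records the distribution $\mu_g$ of the outcome. Constant $g$ gives the Do operator. Other choices connect mechanisms to one another or add regulators. We assume that the experiment can be run for every Lipschitz $g$ whose derivative stays in a compact convex subset of a given gain set. We assume no error terms, counterfactuals, dynamics or densities, and no continuity of $\mu_g$ in $g$.

Our main result, Theorem 2, says that two axioms, *randomization* and *isolation*, hold exactly when there is one system of equations
$$y_e=f_e(x_e,u_e),\qquad u_1,\dots,u_n\ \text{independent},$$
whose unique solution has distribution $\mu_g$ in every such experiment. The equations, their Lipschitz continuity and the unique solvability of each feedback cluster are all conclusions. Corollary 1 then shows that the ordering found by COA governs the outcome of every admissible affine wiring.

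The proof rests on Theorem 1, which shows that under the randomization axiom all experiments are encoded in a single closed differential form. Section 5 describes what remains when isolation is dropped.

### 1.2. Previous work

Nayak [21] and Dash and Druzdzel [7] showed that the causal ordering does not depend on the matching. Blom, van Diepen and Mooij [4] and Mooij [19] derived Markov properties and effects of interventions from it. They assume equations, independent exogenous variables and unique solvability of the clusters. The theory of cyclic structural models [5] also starts from equations. Other accounts obtain them from differential equations [20], or axiomatize counterfactual statements at fixed values of the errors [12]. Causal spaces [23] take interventional distributions as primitive, but do not derive equations.

The closest predecessor of Theorem 2 is the representation of acyclic Bayesian networks by structural equations, due to Druzdzel and Simon [8]. The quantile functions we use are standard [17]. What is new is that they are forced to govern the closed loops. Other meanings for feedback have been proposed, based on repeated sampling [15] or on renormalization [10].

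The randomization axiom resembles Kuhn's equivalence of mixed and behavioral strategies [14], and the linearity assumed for processes without causal order [22]. For finite alphabets, Baumeler and Wolf [3] showed that such processes need not be mixtures of consistent deterministic ones.

Theorem 1 is in the spirit of Gleason's theorem [11] and of integral representations of local functionals [1]. Its proof uses the classical lamination argument for null Lagrangians [2,6]. The closed form generalizes the expected current of a random submanifold [16], although here no random submanifold is given. With one input it is a conserved probability current, as studied in relativity by Miller [18]. Section 5 adapts the grid deformation of Federer and Fleming [9] and the pentagon argument from quantum logic [13,25].

### 1.3. Notation

Inputs are $x\in\mathbb R^m$ and outputs are $y\in\mathbb R^n$, with $m,n\ge1$. The graph of $g:\mathbb R^n\to\mathbb R^m$ is $\Gamma_g=\{(g(y),y)\}$. Matrices carry the operator norm, and we identify a matrix with its linear map. We write $B^r$ for the closed $r$-neighborhood of a set $B$. A *slab* is a set $W\times\mathbb R^n$ with $W\subset\mathbb R^m$ compact. *Vague* convergence of measures is convergence against continuous functions of compact support.

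For $A\in\mathbb R^{m\times n}$, the graph $\Gamma_A$ is represented by the $n$-vector
$$\tau(A)=\bigwedge_{j=1}^n\Big(\partial_{y_j}+\sum_iA_{ij}\partial_{x_i}\Big).$$
Its coordinates are, up to sign, the minors of $A$, including the empty minor $1$. Our differential forms have signed Radon measures as coefficients and are differentiated as distributions.

We use three standard facts.

**(S1)** Let $g$ be Lipschitz, with derivative almost everywhere in a compact convex set $C$. Its mollifications have derivatives in $C$, have bounded second derivatives, and converge uniformly to $g$. For all $y,y'$ there is $A\in C$ with $g(y)-g(y')=A(y-y')$.

**(S2)** Let $H:\mathbb R^n\to\mathbb R^n$. Suppose that for all $y,y'$ we have $H(y)-H(y')=J(y-y')$ for some $J$ in a fixed compact set of invertible matrices. Then $H$ is a bi-Lipschitz bijection. Indeed, its image is closed, and it is open by invariance of domain.

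**(S3)** A real function on $\mathbb R^{m\times n}$ that is affine on every line with a rank-one direction is a linear function of $\tau(A)$ [6, Theorem 5.20].

### 1.4. Mechanisms and feedback: Examples

Suppose that holding a scalar input at $x$ produces a normal output with mean $bx$ and variance $1$, where $b\neq0$. Impose $x=g(y)$, where $g$ has Lipschitz constant less than $1/|b|$. Write $\gamma$ for the standard normal density. Here are three possible predictions.

1. Solve $y=bg(y)+u$ for one normal error $u$. The density is $\gamma(y-bg(y))(1-bg'(y))$.
2. Iterate $y_{t+1}=bg(y_t)+u_t$ with fresh errors, and take the stationary distribution.
3. Normalize $\gamma(y-bg(y))$.

All three agree when $g$ is constant. For $g(y)=ay$, the first gives variance $(1-ab)^{-2}$ and the second gives $(1-a^2b^2)^{-1}$. The third differs from the first whenever $g$ is not affine.

Now let one experimenter toss a coin before each trial to choose between controllers $g$ and $h$. Let another choose between $\max(g,h)$ and $\min(g,h)$. For every value of $y$, the two devices return the same distribution of $x$. The randomization axiom says that they produce the same outcomes. By Theorem 2, only the first prediction satisfies this axiom.

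The split into inputs and outputs need not fix a causal direction. For a noisy resistor with voltage $U$, current $I$ and nominal resistance $R$, take $x=I$ and $y=U-RI$. Fixing the current at $c$ is the controller $x=c$. Fixing the voltage at $c$ and releasing the current is the controller $x=(c-y)/R$. Both are covered when the gain set contains $0$ and $-1/R$.

## 2. Responses and the two axioms

Fix a connected open *gain set* $\Omega\subset\mathbb R^{m\times n}$ containing $0$.

**Definition 1 (controller).** For compact convex $C\subset\Omega$, let $\mathcal G_C$ be the set of Lipschitz maps $g:\mathbb R^n\to\mathbb R^m$ with $Dg\in C$ almost everywhere. A *controller* is a member of some $\mathcal G_C$. It is *regular* if it is smooth with bounded second derivatives.

A controller remains one after we add a constant, or any map with sufficiently small Lipschitz constant.

**Definition 2 (response).** A *response* $\mu$ on $\Omega$ assigns to each controller $g$ a Borel probability measure $\mu_g$ on $\mathbb R^n$. We write $\hat\mu_g$ for the corresponding distribution of $(x,y)=(g(y),y)$.

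**Definition 3 (randomization axiom).** A response satisfies **(R)** if
$$\hat\mu_g+\hat\mu_h=\hat\mu_{g'}+\hat\mu_{h'}$$
for all controllers such that $\{g(y),h(y)\}=\{g'(y),h'(y)\}$ for every $y$.

For the second axiom, divide the system into *mechanisms* $e=1,\dots,n$. Mechanism $e$ has the scalar output $y_e$ and its own input $x_e\in\mathbb R^{m_e}$, where $m_e\ge0$ and $x=(x_1,\dots,x_n)$. A controller *isolates $e$ at $c$* if it sets $x_e=c$ identically and does not depend on $y_e$.

**Definition 4 (isolation axiom).** A response satisfies **(I)** if there are distributions $P_e(\cdot\mid c)$ with the following property. Whenever $g$ isolates $e$ at $c$, the output $y_e$ has distribution $P_e(\cdot\mid c)$ under $\mu_g$ and is independent of the vector of other outputs.

Axiom (I) says nothing about a mechanism that is connected to another. In particular, it does not say that a cause is unaffected by what happens downstream.

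**Definition 5 (generation by equations).** A response is *generated by equations* if there are a random element $u$ of a standard Borel space and a Borel map $f(x,u)$ with the following property. For every controller $g$, the equation $y=f(g(y),u)$ almost surely has exactly one solution, and that solution has distribution $\mu_g$. The equations have *independent errors* if $u=(u_1,\dots,u_n)$ has independent components and the $e$th component of $f$ has the form $f_e(x_e,u_e)$.

**Lemma 1.** *A response generated by equations satisfies* (R). *If the errors are independent, it also satisfies* (I), *with $P_e(\cdot\mid c)$ the distribution of $f_e(c,u_e)$.*

**Proof.** The hypothesis of (R) says that
$$1_{\Gamma_g}+1_{\Gamma_h}=1_{\Gamma_{g'}}+1_{\Gamma_{h'}}.\tag{1}$$
Almost surely, each of these four graphs meets the graph of $f(\cdot,u)$ in exactly one point. Multiply counting measure on the graph of $f(\cdot,u)$ by (1) and take expectations. This gives (R).

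If $g$ isolates $e$ at $c$, then $y_e=f_e(c,u_e)$. The other outputs are the unique solution of a system containing neither $y_e$ nor $u_e$. This gives (I). ∎

## 3. The form of a response

In this section $\mu$ is a response satisfying (R). We first show that the axiom forces locality and continuity.

**Lemma 2.** *Let $g,h\in\mathcal G_C$.*

(a) *There is $\kappa$, depending only on $C$ and $\Omega$, such that $\sup|g-h|\le\varepsilon$ implies $\mu_g(B)\le\mu_h(B^{\kappa\varepsilon})$ for every closed $B$. Hence $|\mu_g(\varphi)-\mu_h(\varphi)|\le\kappa\varepsilon\operatorname{Lip}\varphi$ for bounded Lipschitz $\varphi$.*

(b) *If $g=h$ on a closed set, then $\mu_g$ and $\mu_h$ have the same restriction to that set.*

(c) *For each closed ball $B$ there is a closed ball $B'$, not depending on $\mu$, with $\mu_g(B)\le\mu_h(B')$.*

**Proof.** First let $g,h$ be any two controllers that agree on an open set $U$. Put $\eta(y)=\min(1,\operatorname{dist}(y,U^c))\,\xi$, with $\xi\in\mathbb R^m$ small and nonzero. The pairs $\{g,h+\eta\}$ and $\{g+\eta,h\}$ agree pointwise. Evaluate (R) on Borel subsets of the part of $\Gamma_g$ over $U$. The graphs of $g+\eta$ and $h+\eta$ miss this part, so $\mu_g=\mu_h$ on $U$.

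Now let $g,h\in\mathcal G_C$, and choose $\delta>0$ with $C^\delta\subset\Omega$. Let $B\subset B'$ be closed. Suppose that a Lipschitz function $\chi:\mathbb R^n\to[0,1]$ equals $1$ near $B$, vanishes outside $B'$, and satisfies $|g-h|\,|\nabla\chi|\le\delta$ almost everywhere. Then $k=h+\chi(g-h)$ is a controller, because
$$Dk=\chi Dg+(1-\chi)Dh+(g-h)\otimes\nabla\chi\in C^\delta.$$
It agrees with $g$ near $B$ and with $h$ outside $B'$. Both $\mu_k$ and $\mu_h$ have mass one, so
$$\mu_g(B)=\mu_k(B)\le\mu_k(B')=\mu_h(B').\tag{2}$$

For (a), let $\chi$ fall linearly from $1$ to $0$ as the distance from $B$ goes from $\varepsilon/\delta$ to $2\varepsilon/\delta$. This gives $\kappa=2/\delta$. The bound for $\varphi$ follows by integrating over its level sets.

For (b), suppose $g=h$ on $B$, and let $d=\operatorname{dist}(\cdot,B)$. Then $|g-h|\le Ld$ for some $L>0$. Let $\chi$ be $(\delta/L)\log(r/d)$, truncated to $[0,1]$. By (2), $\mu_g(B)\le\mu_h(B^r)$. Let $r\to0$, exchange $g$ and $h$, and apply the result to every closed subset of $B$.

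For (c), use the same logarithmic cutoff with $d=1+|y|$ and $r$ large. ∎

The measures $\mu_g$ live on different graphs. To compare them, we average over translations of the controller:
$$\Lambda_g=\int_{\mathbb R^m}\hat\mu_{g+a}\,da.$$
This is a nonnegative Radon measure on $\mathbb R^{m+n}$. For $\psi\in C_c(\mathbb R^m)$ and bounded Borel $\varphi$,
$$\int\psi(x-g(y))\,\varphi(x,y)\,d\Lambda_g=\int\psi(a)\,\hat\mu_{g+a}(\varphi)\,da.\tag{3}$$
Within each $\mathcal G_C$, Lemma 2 gives two properties.

*Locality.* If $g-h$ is constant on a closed set $B$, then $\Lambda_g=\Lambda_h$ on $\mathbb R^m\times B$.

*Continuity.* For fixed $h$ and $\varphi\in C_c^\infty$, we have $\Lambda_g(\varphi)\to\Lambda_h(\varphi)$ as $\sup|g-h|\to0$.

The next lemma supplies a convenient basis. For vectors $b_i$ and an index set $S$, let $b_S=\bigwedge_{i\in S}b_i$.

**Lemma 3.** *There is a basis $b_1,\dots,b_{m+n}$ of $\mathbb R^{m+n}$ such that, for every $n$-element set $S$, we have $b_S=\lambda_S\tau(A_S)$ with $\lambda_S\ne0$ and $A_S\in\Omega$. Moreover,*
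$$\tau(0)=\sum_S\lambda_S^2\,\tau(A_S).\tag{4}$$
*In particular, the $\tau(A_S)$ form a basis of the space of $n$-vectors.*

**Proof.** Choose an orthonormal basis $(o_i)$ for which all $\lambda_S=\langle o_S,\tau(0)\rangle$ are nonzero. This is possible because each $\lambda_S$ is an analytic function on $SO(m+n)$ that does not vanish identically. Then $\tau(0)=\sum_S\lambda_So_S$. Each $o_S$ represents a plane that projects onto the $y$-space, so $o_S=\lambda_S\tau(A'_S)$ for some matrix $A'_S$. Apply the map $(x,y)\mapsto(\theta x,y)$. It fixes $\tau(0)$ and replaces $A'_S$ by $\theta A'_S$, which lies in $\Omega$ for small $\theta>0$. ∎

**Definition 6 (probability form).** A *probability form* on $\Omega$ is an $n$-form $\omega$ on $\mathbb R^{m+n}$ such that:

1. $d\omega=0$;
2. $\langle\omega,\tau(A)\rangle\ge0$ for every $A\in\Omega$;
3. the $x$-marginal of $\langle\omega,\tau(0)\rangle$ is Lebesgue measure.

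By (4) and condition 6.2, $0\le\langle\omega,\tau(A_S)\rangle\le\lambda_S^{-2}\langle\omega,\tau(0)\rangle$. Thus *a probability form has finite total variation on every slab*, with a bound that does not depend on the form.

**Theorem 1.** *For every response satisfying* (R) *there is a unique probability form $\omega$ such that*
$$\Lambda_g=\langle\omega,\tau(Dg(y))\rangle\tag{5}$$
*for all regular controllers $g$. This form determines the response. It is unchanged when the response is restricted to a smaller gain set.*

**Proof.**

*Linear controllers.* Let the segment $[A,A']$ lie in $\Omega$, with $A'-A=\xi\otimes\zeta$ of rank one. Fix $t\in(0,1)$ and put $A_t=(1-t)A+tA'$. Let $s$ be a continuous function of period one, with slope $1-t$ on $(0,t)$ and slope $-t$ on $(t,1)$. Consider
$$g_{\varepsilon,\theta}(y)=A_ty+\varepsilon\,s(\zeta\cdot y/\varepsilon+\theta)\,\xi.$$
Its derivative is $A'$ or $A$ on alternating strips. By locality, its measure $\Lambda$ equals $\Lambda_{A'}$ or $\Lambda_A$ over those strips. Each $y$ lies in a strip of the first kind for a fraction $t$ of the phases $\theta\in[0,1]$. Therefore
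$$\int_0^1\Lambda_{g_{\varepsilon,\theta}}\,d\theta=(1-t)\Lambda_A+t\Lambda_{A'}.$$
By continuity, the left side tends to $\Lambda_{A_t}$ as $\varepsilon\to0$.

So, for each test function $\varphi$, the function $A\mapsto\Lambda_A(\varphi)$ is affine on rank-one segments in $\Omega$. On a small box it is affine in each entry, and hence a polynomial. Since $\Omega$ is connected, it is the same polynomial throughout. The second derivative of this polynomial in any rank-one direction vanishes on $\Omega$, and hence everywhere. By (S3), it is linear in $\tau(A)$.

Define $\omega$ by $\langle\omega,\tau(A_S)\rangle=\Lambda_{A_S}$ for all $S$. Then (5) holds for every linear controller. Conditions 6.2 and 6.3 follow from the definition of $\Lambda_A$.

*Regular controllers.* Interpolate a regular $g\in\mathcal G_C$ on finer and finer dilates of a fixed periodic triangulation of $\mathbb R^n$. The interpolants $g_k$ converge uniformly to $g$, and their derivatives converge uniformly to $Dg$. So eventually $g_k\in\mathcal G_{C^\delta}$. By locality, $\Lambda_{g_k}=\langle\omega,\tau(A_k(y))\rangle$, where $A_k(y)$ is the derivative of $g_k$ on the first closed simplex containing $y$ in a fixed enumeration. Continuity now gives (5).

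*Closedness.* Fix $A\in\Omega$ and $\xi\in\mathbb R^m$. Let $v_1,\dots,v_n$ be the factors of $\tau(A)$, and let $v_0=(\xi,0)$. Let $\tau_j$ be $\tau(A)$ with $v_j$ replaced by $v_0$. Put $p=\langle\omega,\tau(A)\rangle$ and $q_j=\langle\omega,\tau_j\rangle$. By the definition of the exterior derivative,
$$\langle d\omega,v_0\wedge\tau(A)\rangle=\partial_{v_0}p-\sum_j\partial_{v_j}q_j.\tag{6}$$
Take $\psi\in C_c^\infty(\mathbb R^m)$ and $\eta\in C_c^\infty(\mathbb R^n)$. For small $t$, apply (5), and (3) with $\varphi=1$, to the controller $Ay+t\eta(y)\xi$. This gives
$$\int\psi\big(x-Ay-t\eta(y)\xi\big)\,d\Big(p+t\sum_j(\partial_j\eta)\,q_j\Big)=\int\psi(a)\,da.$$
Differentiate at $t=0$, and write $\Phi=\psi(x-Ay)\eta(y)$. The result is
$$-\int\partial_{v_0}\Phi\,dp+\sum_j\int\partial_{v_j}\Phi\,dq_j=0.$$
Such products $\Phi$ span a dense space of test functions, so (6) vanishes. The $\tau(A)$ span all $n$-vectors, and every coordinate $(n+1)$-vector contains an input direction. Hence the vectors $v_0\wedge\tau(A)$ span all $(n+1)$-vectors, and $d\omega=0$.

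*Uniqueness.* Lemma 3 applies to any smaller gain set, so the $\Lambda_A$ with $A$ near $0$ determine $\omega$. Conversely, $\omega$ determines $\mu_g$ for regular $g$, by (5), (3) and the continuity of $a\mapsto\mu_{g+a}$. Mollification and Lemma 2(a) extend this to all controllers. ∎

## 4. Structural equations and the correctness of COA

The isolation axiom refers only to disconnected mechanisms. The next lemma shows that, because the form is closed, the axiom also determines what connected mechanisms do.

**Lemma 4.** *Let $\Omega$ be an open ball centered at $0$. Two responses on $\Omega$ that satisfy* (R) *and* (I) *with the same distributions $P_e$ are equal.*

**Proof.** We use induction on the number of mechanisms. A system with no mechanisms is trivial. In a system with no inputs, every mechanism is isolated, and (I) gives the product distribution.

Let $\mu,\nu$ be the two responses. Fix $e$ and $c$, restrict to the controllers that isolate $e$ at $c$, and discard $y_e$. This gives two responses for the other $n-1$ mechanisms, on a ball of the same radius. Both satisfy (R) and (I) with the same distributions, so they agree by induction. By (I), $\mu_g=\nu_g$ whenever $g$ isolates some mechanism.

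Let $\sigma$ be the difference of the forms of $\mu$ and $\nu$. Write $\sigma_S$ for its coefficients, where $S$ ranges over $n$-element sets of input and output coordinates. Let $Z_e$ consist of $y_e$ and the coordinates of $x_e$. Each $\sigma_S$ has finite total variation on slabs. Therefore, if $\partial_{y_e}\sigma_S=0$ for some $e$, then $\sigma_S=0$. We distinguish three cases.

*Case 1: $S\cap Z_e=\{y_e\}$ for some $e$.* Let $A\in\Omega$ vanish in the column of $y_e$ and in the rows of $x_e$. Every translate of $A$ isolates $e$, so $\langle\sigma,\tau(A)\rangle=0$. By Lemma 3 for the remaining coordinates, these $\tau(A)$ span all products of $\partial_{y_e}$ with $(n-1)$-vectors in the coordinates outside $Z_e$. (If no inputs or no outputs remain, this is immediate.) Thus $\sigma_S=0$.

For the other cases, note that when $y_e\notin S$, the coefficient of $d\sigma=0$ on $S\cup\{y_e\}$ reads
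$$\partial_{y_e}\sigma_S=\sum_{s\in S}\pm\,\partial_s\,\sigma_{(S\setminus\{s\})\cup\{y_e\}}.\tag{7}$$

*Case 2: $S\cap Z_e=\emptyset$ for some $e$.* Every term on the right of (7) vanishes by Case 1. Thus $\sigma_S=0$.

*Case 3: neither of the above.* Since $|S|=n$, the set $S$ consists of exactly one input coordinate of each mechanism. Fix any $e$ in (7). The term with $s\in Z_e$ vanishes by Case 1. Every other term has an index set that misses some $Z_{e'}$, and vanishes by Case 2. Thus $\sigma_S=0$.

So $\sigma=0$, and Theorem 1 gives $\mu=\nu$. ∎

Using this lemma, we can prove the main result.

**Theorem 2.** *Let $\Omega$ be a connected open gain set containing $0$, and let each mechanism have one real output. A response on $\Omega$ satisfies* (R) *and* (I) *if and only if it is generated by equations with independent errors.*

*The errors may be taken uniform on $(0,1)$, with $f_e(c,\cdot)$ the quantile function of $P_e(\cdot\mid c)$. These functions are Lipschitz in $c$, uniformly in the error.*

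**Proof.** One direction is Lemma 1. For the other, let $\mu$ satisfy (R) and (I).

*Construction of the equations.* Let $F_e(t\mid c)$ be the distribution function of $P_e(\cdot\mid c)$, and set
$$f_e(c,u_e)=\inf\{t:F_e(t\mid c)\ge u_e\}.$$
Apply Lemma 2(a) to two constant controllers that differ only in the input of $e$, with $B=\{y_e\le t\}$. It gives
$$F_e(t\mid c)\le F_e\big(t+\kappa|c-c'|\ \big|\ c'\big).$$
Thus each $f_e(\cdot,u_e)$ is $\kappa$-Lipschitz. So is $f(\cdot,u)=(f_e(x_e,u_e))_e$, because the inputs $x_e$ are disjoint. Let $u$ be uniform on $(0,1)^n$.

*Small gains.* Let $\Omega_0\subset\Omega$ be an open ball centered at $0$, of radius less than $1/\kappa$. For its controllers, $y\mapsto f(g(y),u)$ is a contraction. So the equations generate a response on $\Omega_0$. By Lemmas 1 and 4, it is the restriction of $\mu$.

For $A\in\Omega_0$, the input under the controller $Ay+a$ solves $x-Af(x,u)=a$. The left side is a bi-Lipschitz function of $x$, with positive Jacobian $\det(I-A\,D_xf)=\det(I-D_xf\,A)$. Changing variables from $a$ to $x$ gives
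$$\Lambda_A(\varphi)=\iint\varphi\big(x,f(x,u)\big)\,\det\big(I-D_xf(x,u)A\big)\,dx\,du.\tag{8}$$
The right side is a polynomial in $A$, and by Theorem 1 so is the left. Hence (8) holds for every $A\in\Omega$.

*The determinant is nonnegative.* Let $G(x,u)=(x,f(x,u))$. Let $\Delta$ be the set of $(x,u)$ such that $f(\cdot,u)$ is differentiable at $x$. Its complement is null.

On $\Delta$, the value of $G$ determines $D_xf$. To see this, suppose $f(x,u)=f(x,u')$. Quantile functions are monotone, so $f_e(\cdot,u_e)-f_e(\cdot,u'_e)$ never changes sign. It vanishes at $x_e$, so its gradient vanishes there too.

Fix $A\in\Omega$. Suppose the set $N\subset\Delta$ where the determinant in (8) is negative has positive measure. By Lusin's theorem, $N$ has a compact subset $N_0$ of positive measure on which $G$ is continuous. Then $G(N_0)$ is compact, and
$$N_0\subset\Delta\cap G^{-1}(G(N_0))\subset N.$$
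By (8), $\Lambda_A(G(N_0))<0$, which is impossible.

*The determinant is positive.* Row $e$ of $D_xf$ is a bounded function of $(x_e,u_e)$ alone. Let $K_e$ be the convex hull of its essential range, and let $K$ be the compact convex set of matrices with row $e$ in $K_e$ for every $e$. The pairs $(x_e,u_e)$ vary independently, so the essential range of $D_xf$ is the product of the essential ranges of its rows. The function $\det(I-JA)$ is affine in each row of $J$. It is therefore nonnegative on $K\times\Omega$.

For fixed $J$, this function is also affine in each entry of $A$. Its value at $A\in\Omega$ is the average of its values at the vertices of a small box centered at $A$. If that value were zero, the function would vanish at all the vertices, and hence identically. But it equals $1$ at $A=0$. We conclude that
$$\det(I-JA)>0\qquad\text{for all }J\in K,\ A\in\Omega.\tag{9}$$

*All gains.* For almost every $u$, the derivative of $f(\cdot,u)$ lies in $K$ almost everywhere. Fix such a $u$, let $g\in\mathcal G_C$, and put $H(y)=y-f(g(y),u)$. By (S1),
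$$H(y)-H(y')=(I-JA)(y-y')$$
for some $J\in K$ and $A\in C$. By (9) and (S2), $H$ has exactly one zero.

The equations therefore generate a response $\nu$ on all of $\Omega$, and $\nu$ satisfies (R) by Lemma 1. It agrees with $\mu$ on $\Omega_0$, so the two responses have the same form. By Theorem 1, $\nu=\mu$. ∎

We now connect this result to COA.

**Definition 7 (wiring).** Let $V$ be a set of $n$ real variables, and let $\mathrm{Params}(e)\subset V$ for each mechanism $e$. A *wiring* is an affine map $v\mapsto(x(v),y(v))$ in which $x_e(v)$ and $y_e(v)$ depend only on the variables in $\mathrm{Params}(e)$. It is *admissible* if $v\mapsto y(v)$ is invertible and $g=x\circ y^{-1}$ is a controller. Its *outcome* is the value of $v$ when $y$ has distribution $\mu_g$.

Variables held fixed enter as constants in the wiring. The wiring only identifies the terminals of mechanisms with affine functions of the variables, and the mechanisms themselves may be nonlinear.

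For an admissible wiring, a nonzero term of the determinant of $y(v)$ matches mechanisms to variables. So the structure is self-contained in the sense of [7]. COA repeatedly removes a minimal nonempty set $E_i$ of mechanisms that involves exactly $|E_i|$ of the remaining variables, together with the cluster $V_i$ of those variables. The parents $\mathrm{Pa}(V_i)$ are the other variables involved in $E_i$, and they all lie in earlier clusters.

**Corollary 1.** *Suppose* (R) *and* (I) *hold, and fix an admissible wiring. Almost surely, the equations of each $E_i$ have a unique solution for $V_i$ at every value of $\mathrm{Pa}(V_i)$. The outcome has distribution*
$$\prod_iQ_i\big(dv_{V_i}\mid v_{\mathrm{Pa}(V_i)}\big),$$
*where $Q_i$ depends only on $P_e$, $x_e(\cdot)$ and $y_e(\cdot)$ for $e\in E_i$.*

*In particular, suppose a system is rewired or has mechanisms replaced, and still satisfies these hypotheses. If a cluster and its ancestral clusters keep their mechanisms and wiring, their joint distribution is unchanged.*

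**Proof.** Let $L$ and $A$ be the linear parts of $y(v)$ and $g$. For $J\in K$, the matrix $(I-JA)L$ is the linear part of $y(v)-Jx(v)$. Its row $e$ is supported on $\mathrm{Params}(e)$, so it is block triangular in the order found by COA. By (9), each diagonal block is invertible.

Hold the parents of $V_i$ fixed, and consider the residuals $y_e(v)-f_e(x_e(v),u_e)$ for $e\in E_i$. By (S1), their increments are such a diagonal block applied to the increment of $v_{V_i}$. By (S2), they have a unique zero. Let $Q_i$ be the distribution of this zero. Distinct clusters use independent errors, which gives the factorization. The last statement follows by integrating out the other clusters. ∎

The restriction to one output per mechanism cannot be dropped. Let the first mechanism have no input and a planar output, and let the second have a scalar input $x_2$. Put $y_1=R(x_2)u_1$ and $y_2=u_2$. Here $R(x_2)$ is rotation by the angle $x_2$, and $u_1$ is uniform on the unit circle and independent of $u_2$. On the unit ball of gains, both axioms hold. Yet under $x_2=g(y_1)$, the angle $\theta$ of $y_1$ has density $(1-dg/d\theta)/2\pi$. A mechanism without inputs is then affected by the use made of its output.

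## 5. Equations with several solutions

Dash and Druzdzel allowed equations that constrain a variable without determining it. We show that such equations arise when (I) is dropped. First we complete the classification begun in Theorem 1.

**Theorem 3.** *Let $\Omega$ be convex. Then Theorem 1 gives a bijection between responses satisfying* (R) *and probability forms. If probability forms converge vaguely to a probability form, their responses converge weakly at every controller.*

**Proof.** By convexity, any two controllers lie in a common $\mathcal G_C$.

*Limits.* Let responses $\mu^k$ satisfy (R), and let their forms converge vaguely to a probability form $\omega$. Take a regular $g$ and $\varphi\in C_c^\infty(\mathbb R^n)$. The functions $a\mapsto\mu^k_{g+a}(\varphi)$ are uniformly Lipschitz by Lemma 2(a), and converge as distributions by (3) and (5). So they converge pointwise. By mollification and Lemma 2(a), $\mu^k_g$ has a vague limit $\mu_g$ for every controller $g$.

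By Lemma 2(c), all the $\mu_g$ have the same total mass. By condition 6.3 and (3) with $g=0$, this mass is one. The convergence is therefore weak. Axiom (R) passes to the limit, and the form of $\mu$ is $\omega$ by dominated convergence.

*Existence.* Mollifying a probability form gives smooth probability forms that converge to it. So it is enough to realize a mollified form $\omega$. Define
$$\mu_g(dy)=\big\langle\omega(g(y),y),\tau(Dg(y))\big\rangle\,dy.$$
These measures are nonnegative, and $\mu_0$ has mass one. If two controllers agree outside a ball, they give that ball the same mass. For smooth controllers this is Stokes' theorem, and the Lipschitz case follows by mollification. So (2) holds for the cutoff in Lemma 2(c), and every $\mu_g$ has mass one.

Two Lipschitz maps have equal derivatives almost everywhere on the set where they agree. Under the hypothesis of (R), the sets $\{g=g',h=h'\}$ and $\{g=h',h=g'\}$ cover $\mathbb R^n$, and the required identity holds over each. Thus $\mu$ satisfies (R). Its form is $\omega$ by construction. ∎

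**Definition 8 (weighted relation).** A *weighted relation* is a set $M\subset\mathbb R^{m+n}$ with a function $w:M\to[0,1]$ such that, for every controller $g$, the set $M\cap\Gamma_g$ is countable and its weights sum to one. Its response is
$$\hat\mu_g=\sum_{z\in M\cap\Gamma_g}w(z)\,\delta_z.$$
It is *piecewise linear* if $M$ is a locally finite union of graphs of affine functions of $x$.

A weighted relation has no error term. It has several solutions, and each is selected with a probability that does not depend on the controller. By (1), its response satisfies (R), and so does any weak limit of such responses. At small gain there are no other examples.

**Theorem 4.** *For every gain set $\Omega$ there is an open ball $\Omega'\subset\Omega$, centered at $0$, with the following property. Every response on $\Omega$ satisfying* (R) *is, on $\Omega'$, the limit of a sequence of responses of piecewise linear weighted relations, weakly at every controller.*

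**Proof.** Take the basis of Lemma 3, and write $\tau(A)=\sum_St_S(A)\tau(A_S)$. By (4), there is a ball $\Omega'$ on which every $t_S(A)$ is positive.

By Theorem 3 on $\Omega'$, it is enough to approximate the form $\omega$ of the response. Vague convergence is metrizable on probability forms, because their total variations are locally uniformly bounded. So we may assume that $\omega$ has been mollified.

*Discretization.* Let $s_1,\dots,s_{m+n}$ be the coordinates in the basis $(b_i)$, and write $\omega=\sum_S\omega_S\,ds_S$. Fix a mesh $\varepsilon>0$. For an index set $S$ and $k\in\mathbb Z^{m+n}$, let $\rho_{S,k}$ be the product measure with the following factors:

- for $i\in S$, the unit mass at $\varepsilon(k_i+\frac12)$;
- for $i\notin S$, Lebesgue measure on $\big(\varepsilon(k_i-\frac12),\varepsilon(k_i+\frac12)\big)$.

For a smooth function $\alpha$ of $s$, put
$$I_S\alpha=\sum_k\Big(\int_{[0,\varepsilon]^S}\alpha(\varepsilon k+t)\,dt\Big)\rho_{S,k},\qquad\omega^\varepsilon=\sum_S(I_S\omega_S)\,ds_S.$$
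For $i\notin S$, the fundamental theorem of calculus gives $\partial_iI_S\alpha=I_{S\cup\{i\}}\partial_i\alpha$. Hence $d\omega^\varepsilon=0$. Also,
$$\langle\omega^\varepsilon,\tau(A_S)\rangle=I_S\langle\omega,\tau(A_S)\rangle\ge0.$$
Since the $t_S$ are positive, $\omega^\varepsilon$ satisfies condition 6.2 on $\Omega'$.

*Normalization.* By convergence of Riemann sums, $\omega^\varepsilon\to c\,\omega$ vaguely, where $c>0$ is the ratio of the volume elements in the two coordinate systems. Since $\omega$ is a mollified probability form, the function $z\mapsto\sup_{|z'-z|\le1}|\omega(z')|$ is integrable on slabs. So for small $\varepsilon$ the form $\omega^\varepsilon$ has finite total variation on slabs, and the convergence also holds against functions $\psi(x)$ with $\psi\in C_c(\mathbb R^m)$.

Apply (6) to $\omega^\varepsilon$ with $A=0$, and integrate out $y$ using expanding cutoffs. It follows that the $x$-marginal of $\langle\omega^\varepsilon,\tau(0)\rangle$ has zero gradient. It is therefore $c_\varepsilon$ times Lebesgue measure, with $c_\varepsilon\to c$. Thus the $\omega^\varepsilon/c_\varepsilon$ are probability forms on $\Omega'$ that converge to $\omega$.

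*The relation.* Let $\nu$ be the response of $\omega^\varepsilon/c_\varepsilon$. This form is supported on a locally finite union $M$ of $m$-planes, on each of which the coordinates in some set $S$ are constant. For $A\in\Omega'$ we have $\langle ds_S,\tau(A)\rangle=t_S(A)/\lambda_S\neq0$, so each plane is transverse to $\Gamma_A$. Taking $A=0$ shows that it is the graph of an affine function of $x$. By (S1), it meets the graph of any controller at most once.

By (3), (5) and Lemma 2(a), every $\hat\nu_g$ is supported on $M$, and hence on the countable set $M\cap\Gamma_g$. By Lemma 2(b) applied to a single point, the mass at $z$ is the same for all controllers whose graphs contain $z$. Call this mass $w(z)$. ∎

The multiple solutions cannot in general be replaced by hidden noise.

**Proposition 1.** *Let $m=n=2$ and let $\Omega$ be the open unit ball. There is a weighted relation, with at most two solutions under every controller, whose response is not generated by equations, even with dependent errors and discontinuous functions.*

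**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Put $T(y)=y^2/|y|$ and $T(0)=0$. Let $M=\{x=T(y)\}$, with weight $1$ at the origin and $\frac12$ elsewhere.

A controller $g$ has Lipschitz constant less than one. If $g(0)=0$, then $|g(y)|<|T(y)|$ for $y\ne0$, so the origin is the only solution. Suppose $g(0)\ne0$. Away from the origin, $DT$ has singular values $1$ and $2$ and positive determinant. Near a zero of $T-g$, the increments of $T$ therefore dominate those of $g$, so the zero is isolated and has index one. On large circles $T-g$ has winding number two. So there are exactly two solutions, and $(M,w)$ is a weighted relation.

For $k\in\mathbb Z/5$, put $y^k=\exp(4\pi ik/5)$ and $x^k=T(y^k)$. Then
$$|x^{k+1}-x^k|=2\sin(\pi/5)<2\sin(2\pi/5)=|y^{k+1}-y^k|.$$
So some affine controller passes through both $(x^k,y^k)$ and $(x^{k+1},y^{k+1})$.

Suppose that $y=f(x,u)$ generates the response, and let $B_k$ be the event $f(x^k,u)=y^k$. The constant controller $x^k$ shows that $\Pr(B_k)=\frac12$. Unique solvability under the affine controller shows that $\Pr(B_k\cap B_{k+1})=0$. Hence almost surely at most two of the five events occur. But their probabilities sum to $\frac52$. ∎

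## 6. Conclusions

Causal ordering is usually justified by assuming that mechanisms are equations. For scalar mechanisms that can be run under all controllers in a connected open gain set containing zero, we have shown that uniquely solvable equations with independent errors are equivalent to two statements about experiments. When these hold, the behavior of the mechanisms in isolation determines every admissible assembly, including those that reverse the direction of causation. COA then identifies parts of an assembly that a manipulation leaves unchanged.

The axioms can fail, and each can be checked against data. A system whose noise is renewed while it equilibrates may violate randomization, and a hidden common cause may violate isolation. Our proofs do not cover discrete variables, or systems that tolerate no uniform amount of feedback. We have also not characterized the responses generated by equations with dependent errors. Proposition 1 shows that these satisfy inequalities that do not follow from randomization alone.
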